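# An Exact Almost Sure Threshold for Histogram Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observations are drawn from a bounded density on the unit cube, and Stone's cross-validatory rule chooses among the histograms that divide each side into equal parts. The density is assumed not to be such a histogram itself. The almost sure upper limit of the ratio of selected loss to least loss is determined, except in a discrete set of critical cases, where it is bracketed. It never lies strictly between 1 and 3. It leaves the value 1 when the density can be approximated at a doubly exponential rate whose constant passes an explicit threshold, and no selection rule can raise this threshold by a fixed amount. Some rule is asymptotically optimal for all nonconstant densities with a given concave modulus of continuity if and only if that modulus is $O(1/\log\log(1/\delta))$.

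*AMS subject classifications.* Primary 62G07; secondary 60F10, 60F15.

*Key words and phrases.* Histogram, cross-validation, almost sure optimality, large deviations, modulus of continuity.

## 1. Statement of the main results

Let $X_1,X_2,\dots$ be independent, with distribution $P$ and bounded density $p$ on $[0,1)^d$. Set $\tau=\operatorname{ess\,sup}p$, and let $\|\cdot\|$ be the $L^2$ norm on the cube. Given a $d$-tuple $k$ of positive integers, divide the $j$th side into $k_j$ equal parts. This produces a grid of $N_k=k_1\cdots k_d$ cells $I$. Let $S_k$ be the space of functions constant on these cells and $\Pi_k$ the orthogonal projection onto it.

The histogram $p_{nk}$ equals $N_kP_n(I)$ on $I$, where $P_n$ is the empirical distribution. Its mean, squared bias and loss are
$$p_k=\Pi_kp,\qquad B_k=\|p_k-p\|^2,\qquad L_{nk}=\|p_{nk}-p\|^2 .$$
Set $H_n=\{k:N_k\le n\}$. A selection rule uses $X_1,\dots,X_n$ to choose $h_n\in H_n$. It is *asymptotically optimal* at $p$ if $L_{nh_n}/\min_{H_n}L_{nk}\to1$ with probability one. The rule of Stone (1985), a variant of that of Rudemo (1982), chooses any minimizer $\hat k_n\in H_n$ of
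$$K_{nk}=N_k\Big(\frac2n-\sum_IP_n^2(I)\Big).$$
Stone proved it optimal when $B_k$ is bounded below by a multiple of a power of $1/N_k$. The question here is how large
$$r_n=L_{n\hat k_n}\big/\min_{k\in H_n}L_{nk}$$
becomes along the sample sequence without such a bound, and whether another rule could do without one.

**CONDITION A.** $B_k>0$ for every $k$.

Under this condition set
$$\Lambda=\Lambda(p)=\limsup_{N_k\to\infty}\frac{\log\log(e+1/B_k)}{N_k}\in[0,\infty].$$
For $x>0$ set
$$\varphi_t(x)=\frac12\Big[tx+\int\log(1-tp)\Big],\qquad R(x)=\sup_{t<1/\tau}\varphi_t(x),\qquad \kappa=\kappa(p)=R(2).$$
The function $R$ is finite and convex, vanishes only at 1, and tends to infinity at $0$ and at $\infty$. By concavity of the logarithm,
$$\frac{1-\log2}{2\tau}\le\kappa\le\frac{1-\log 2}2=0.153\ldots$$
Finally, for $0\le\lambda\le\infty$ set
$$\rho(\lambda)=\sup\Big\{1+\frac{ju}s:\ j\in\{0,1,2,\dots\},\ s>0,\ u\ge2,\ R(s)+jR(u)\le\lambda\Big\}.$$
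Then $\rho(\lambda)=1$ for $\lambda<\kappa$, $\rho(\kappa)=3$, and $\rho(\lambda)$ is finite for finite $\lambda$ and increases to infinity. Set $\rho(0-)=1$. Moving $(s,u)$ toward $(1,2)$ shows, by convexity, that $\rho(\lambda-)=\rho(\lambda)$ unless $\lambda\in\{\kappa,2\kappa,\dots\}$.

**THEOREM 1.** *If $p$ is bounded and Condition A holds, then with probability one*
$$\rho(\Lambda-)\le\limsup_nr_n\le\rho(\Lambda).$$
*In particular, $\hat k_n$ is asymptotically optimal if $\Lambda<\kappa$, and $\limsup r_n\ge3$ with probability one if $\Lambda>\kappa$. If $\Lambda=\kappa$, then $\limsup r_n\in\{1,3\}$ with probability one.*

For example, let $d=1$, let $\alpha\in(0,1)$ be irrational, and let $p$ take one value on $[0,\alpha)$ and another on $[\alpha,1)$. Then $kB_k$ is of the order of the distance from $k\alpha$ to the integers. Hence
$$\Lambda=\limsup_i m_i^{-1}\log\log m_{i+1},$$
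where the $m_i$ are the denominators of the convergents of $\alpha$. Thus every value of $\Lambda$ occurs for densities with a single jump.

The threshold $\kappa$ cannot be raised by changing the rule. By a *modulus* is meant a continuous, increasing, concave function $\omega$ on $[0,1]$ with $\omega(0)=0$. Let $\mathcal P_\omega$ consist of the nonconstant densities on the cube such that $|p(x)-p(y)|\le c\,\omega(|x-y|)$ for some $c$, where $|\cdot|$ is the maximum norm. These densities satisfy Condition A.

**THEOREM 2.** *Let $p_0$ be a nonconstant Lipschitz density that is bounded away from zero and depends only on the first coordinate. Let $\varepsilon>0$, and let $\omega$ be a modulus such that $\omega(\delta)\log\log(1/\delta)$ is unbounded as $\delta\to0$. Then every selection rule fails to be asymptotically optimal at some $p\in\mathcal P_\omega$ with*
$$\sup|p-p_0|<\varepsilon\quad\text{and}\quad\Lambda(p)<\kappa(p)+\varepsilon .$$

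**THEOREM 3.** *Let $\omega$ be a modulus. Some selection rule is asymptotically optimal at every $p\in\mathcal P_\omega$ if and only if $\omega(\delta)=O(1/\log\log(1/\delta))$ as $\delta\to0$. In that case $\hat k_n$ is such a rule.*

The closest earlier results known to me are the oracle inequalities of Celisse (2014) and Arlot and Lerasle (2016) for related cross-validation criteria. Like Stone's theorem, they cover more general collections than $H_n$. They give almost sure optimality when the least risk is of larger order than $(\log n)^2/n$. Here that requires $\log(1/B_k)=o(N_k^{1/2})$, whereas Theorem 1 allows $\log(1/B_k)$ to grow exponentially. For kernel estimates, Stone (1984) needed no lower bound on the bias as a hypothesis. Theorem 2 shows that no rule for $H_n$ has this property.

For optimality in probability or in mean, where the phenomenon studied here is not seen, see Shibata (1981), Li (1987) and Birgé and Massart (2007). The iterated logarithm entered order selection, for a fixed true model, with Hannan and Quinn (1979). Yang (2005) proved a different impossibility result, concerning consistency and minimax rates. Rate functions like $R$ are familiar for Gaussian quadratic forms; see Bryc and Dembo (1997). The proof of Theorem 2 uses a change of measure at geometrically spaced times, in the spirit of Farrell (1964), and builds one bad density scale by scale, as in Devroye (1983).

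## 2. Motivation for $\Lambda$ and $\kappa$

This section is heuristic and is not used in the proofs. Suppose that $B_k$ is extremely small. Until $n$ reaches $1/B_k$, the grid $k$ is in effect exact, and its only serious competitors are its refinements.

A refinement that splits each cell into $j+1$ parts adds about $\sum_Ip_k(I)\chi^2_{j,I}$ to $nL_{nk}$, the chi-squared variables being independent. Write this sum as $juN_k$. The rule prefers the refinement when $u>2$. A given $u$ has probability about $\exp(-jR(u)N_k)$, and independently $nL_{nk}$ is near $sN_k$ with probability about $\exp(-R(s)N_k)$.

The sample is essentially renewed whenever $n$ is multiplied by a large constant. So there are about $\log(1/B_k)\approx\exp(\Lambda N_k)$ independent trials, and this leads to $\rho(\Lambda)$. The cheapest error is to halve every cell, with $s=1$ and $u=2$. It has exponent $\kappa$ and triples the loss.

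Under a suitable random perturbation of $p$, data with $u$ slightly above 2 are typical and halving is correct. Every optimal rule is therefore exposed to the same error.

## 3. Proof of Theorem 1

Condition A is assumed throughout this section. Divisors, multiples and greatest common divisors of grids are taken coordinatewise. The letter $c$ denotes positive constants, which may change from line to line. Set
$$Y_{nk}=\sqrt n\,(p_{nk}-p_k),\qquad q_{nk}=\|Y_{nk}\|^2,\qquad b_{nk}=nB_k,\qquad G_{nk}=n\int(p_k-p)\,d(P_n-P).$$
Then $nL_{nk}=b_{nk}+q_{nk}$. Since $K_{nk}=2N_k/n-\|p_{nk}\|^2$, the quantity
$$C_{nk}=b_{nk}+2N_k-q_{nk}-2G_{nk}\tag{1}$$
differs from $nK_{nk}$ by a term free of $k$. Thus $\hat k_n$ minimizes $C_{nk}$. If $k$ divides $k'$, then $Y_{nk}=\Pi_kY_{nk'}$, so that $q_{nk}\le q_{nk'}$.

For a positive integer $M$ set
$$\mathcal N_M=\{n:\ n\le e^{M^2},\ \text{ or }\ 1\le b_{nk}\le e^M\text{ for some }k\text{ with }N_k\le M\}.$$

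**LEMMA 1.** *If $N_k,N_{k'}\le M$ and $g=\gcd(k,k')$, then for all $f\in L^2$*
$$\|f-\Pi_gf\|\le2dM^2\big(\|f-\Pi_kf\|+\|f-\Pi_{k'}f\|\big).$$

**LEMMA 2.** *With probability one, $\max\{|G_{nk}|:N_k\le M,\ b_{nk}\le M\}=o(M)$ as $M\to\infty$.*

**LEMMA 3.** *With probability one, $\max\{|q_{nk}-N_k|:n\in\mathcal N_M,\ N_k\le\min(M,n)\}=o(M)$.*

For $k$ dividing $k'$, let $W$ be a standard normal vector in $S_{k'}$ and set
$$Z=\sqrt{p_k}\,W-\langle\sqrt{p_k},W\rangle\,p_k.\tag{2}$$

**LEMMA 4.** *Let $k$ divide $k'$. If $M=N_{k'}$ is large enough and $e^{M^2}\le n\le1/B_k$, then $Y_{nk'}$ and $Z$ can be coupled so that $\Pr(\|Y_{nk'}-Z\|>1)\le e^{-M^2/3}$.*

**LEMMA 5.** *Let $\Lambda<\infty$, $t,t'<1/\tau$ and $\varepsilon>0$. With probability one, for all $k'$ with $M=N_{k'}$ large enough, all divisors $k$ of $k'$ and all $n\in[e^{M^2},1/B_k]$,*
$$tq_{nk}+t'(q_{nk'}-q_{nk})+N_k\int\log(1-tp)+(M-N_k)\int\log(1-t'p)\le2\Lambda N_k+\varepsilon M.$$

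For a positive function $w$ set $D(w)=\frac12\int(w-1-\log w)$. By Jensen's inequality, $D(\Pi_kw)\le D(w)$.

**LEMMA 6.** *For $x,\varepsilon>0$ there is a function $w$, bounded away from zero and infinity, with $\int pw=x$ and $D(w)<R(x)+\varepsilon$. If $x\ge1$, it can be chosen so that $w\ge1$.*

The theorem is deduced first, and the lemmas are verified afterward.

**The upper bound.** Let $\Lambda<\infty$. Work on the event where the conclusions of Lemmas 2, 3 and 5 hold, the last for all rational $t,t',\varepsilon$. It will be shown that every limit point of $r_n$ in $[1,\infty]$ is of the form
$$1+ju/s,\qquad j\in\{0,1,\dots\},\quad s>0,\quad u\ge2,\quad R(s)+jR(u)\le\Lambda.\tag{3}$$
This gives both the upper bound and the assertion about $\Lambda=\kappa$.

Write $\hat k=\hat k_n$, and let $\tilde k$ minimize $L_{nk}$ on $H_n$. Let $M$ be the least integer with $N_k+b_{nk}\le M$ for both $k=\hat k$ and $k=\tilde k$. By Condition A, $M\to\infty$ with $n$.

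Consider first a subsequence on which $n\in\mathcal N_M$. By Lemmas 2 and 3, both $nL_{nk}$ and $C_{nk}$ equal $N_k+b_{nk}+o(M)$ for $k=\hat k,\tilde k$. Hence $nL_{n\hat k}=M+o(M)$ and $nL_{n\hat k}\le nL_{n\tilde k}+o(M)$. Thus $r_n\to1$.

Consider next a subsequence on which $n\notin\mathcal N_M$. Then $b_{n\hat k}<1$ and $b_{n\tilde k}<1$. Set $k=\gcd(\hat k,\tilde k)$. By Lemma 1, $b_{nk}\le16d^2M^4\le e^M$ for large $n$, and therefore $b_{nk}<1$ as well. By Condition A, $N_k\to\infty$. Define $j,s,u$ by
$$N_{\hat k}=(j+1)N_k,\qquad q_{nk}=sN_k,\qquad q_{n\hat k}-q_{nk}=juN_k,$$
with $u=2$ if $j=0$. The inequality $C_{n\hat k}\le C_{nk}$ and Lemma 2, applied at level $N_{\hat k}$, give $u\ge2-o(1)$. Since $\exp(N_{\hat k}^2)<n<1/B_k$, Lemma 5 gives
$$\varphi_t(s)+j\varphi_{t'}(u)\le\Lambda+o(j+1)\qquad\text{for all rational }t,t'<1/\tau.$$

Taking $t=0$, and $t'>0$ with $\varphi_{t'}(2)>0$, shows that $j$ and $u$ are bounded. Taking $t>0=t'$ shows that $s$ is bounded. Pass to a further subsequence on which $(j,s,u)$ converges. Letting $t\to-\infty$ shows that the limit has $s>0$, and taking suprema over $t,t'$ shows that it satisfies the constraints in (3). Finally,
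$$q_{nk}\le nL_{n\tilde k}\le q_{nk}+1,\qquad q_{n\hat k}\le nL_{n\hat k}\le q_{n\hat k}+1,$$
so $r_n$ tends to the limiting value of $1+ju/s$.

**The lower bound.** Since $R$ is continuous, it suffices to show that $\limsup r_n\ge1+ju/s$ with probability one whenever $j\ge1$, $u>2$ and $R(s)+jR(u)<\Lambda$. By Lemma 6, choose $w_0$ and $w_1\ge1$, and then finite constants $\lambda_i$, such that
$$\int pw_0=s,\qquad\int pw_1=u,\qquad D(w_0)+jD(w_1)<\lambda_0<\lambda_1<\lambda_2<\lambda_3<\Lambda.$$

*Step 1: choice of the grids.* There are grids $k^\circ$, with $N_{k^\circ}$ arbitrarily large, such that $\log(1/B_{k^\circ})\ge\exp(\lambda_3N_{k^\circ})$. Let $k$ maximize $N_k^{-2}\log(1/B_k)$ among the divisors of $k^\circ$, and write $N=N_k$. Then $B_k\to0$, so $N\to\infty$. Eventually
$$\log(1/B_k)\ge e^{\lambda_2N},\qquad B_g\ge B_k^{1/4}\ \text{ for every proper divisor $g$ of }k.$$
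All limits below are taken along such a sequence of grids $k$.

Call $n$ *admissible* if $B_k^{-1/2}\le n<B_k^{-1}$. Let $n$ be admissible and $N_h\le(j+2)N$. If $h$ is a multiple of $k$, then $b_{nh}<1$. Otherwise Lemma 1, applied to $h$ and $k$, gives
$$b_{nh}\ge cN^{-4}B_k^{-1/4}>e^{(j+2)N}\tag{4}$$
for large $N$. Hence an admissible $n$ lies in no $\mathcal N_M$ with $M\le(j+2)N$.

*Step 2: occurrence of the deviation.* Obtain $k'$ from $k$ by multiplying its first coordinate by $j+1$, and set $k^*=(j+1)!\,k$. Fix $0<\varepsilon<(u-2)/5$. Let $\mathcal A(\varepsilon)$ be the set of $y\in S_{k^*}$ such that
$$\big|\,\|\Pi_ky\|^2-sN\big|\le\varepsilon N,\qquad\|(\Pi_{k'}-\Pi_k)y\|^2\ge(ju-\varepsilon)N,$$
and
$$\|(\Pi_h-\Pi_k)y\|^2\le(iu+\varepsilon)N$$
for every multiple $h$ of $k$ with $N_h=(i+1)N$ and $i\le j$. The number of these conditions does not depend on $N$.

Take $W$ standard normal in $S_{k^*}$, define $Z$ by (2), and set
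$$W'=\sqrt{\Pi_kw_0}\;\Pi_kW+\sqrt{\Pi_kw_1}\,(\Pi_{k'}-\Pi_k)W+(W-\Pi_{k'}W).$$
The Kullback–Leibler divergence of the law of $W'$ from that of $W$ is $ND(\Pi_kw_0)+jND(\Pi_kw_1)$.

At $y=\sqrt{p_k}\,W'$, each quadratic form defining $\mathcal A(\varepsilon)$ is a sum of $N$ independent terms, one for each cell of $k$, with bounded variances. The first two forms have means $N\int p_kw_0$ and $jN\int p_kw_1$. The third has mean at most $iN\int p_kw_1$. Indeed, in each cell $\Pi_h-\Pi_k$ has rank $i$, and on the complement of the constants the covariance of $W'$ is at most $\Pi_kw_1$, because $w_1\ge1$.

Now $p_k\to p$ in $L^2$, and the last term of (2), with $W'$ for $W$, has norm bounded in probability. So with $W'$ in place of $W$, the probability that $Z\in\mathcal A(\varepsilon)$ tends to one. For any probability measures $Q,Q_0$ and any event $F$,
$$Q(F)\log\frac1{Q_0(F)}\le\operatorname{KL}(Q,Q_0)+\log2.\tag{5}$$
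It follows that $\Pr(Z\in\mathcal A(\varepsilon))\ge e^{-\lambda_0N}$ for large $N$.

The times $n_i=\lceil B_k^{-1/2}\rceil2^{iN^2}$, $0\le i\le e^{\lambda_1N}$, are admissible for large $N$. For $i\ge1$, let $Y_i'$ be the analogue of $Y_{nk^*}$ computed from observations $n_{i-1}+1,\dots,n_i$. These vectors are independent. By Lemma 4, each lies within distance 1 of $\mathcal A(\varepsilon)$ with probability at least $e^{-\lambda_0N}/2$. Also
$$E\|Y_{n_ik^*}-Y_i'\|^2\le2N_{k^*}2^{-N^2}.$$
So, with probability tending to one, some $Y_{n_ik^*}$ is within distance 2 of $\mathcal A(\varepsilon)$, and hence in $\mathcal A(2\varepsilon)$. With probability one this happens for infinitely many of the grids $k$.

*Step 3: the choice made by the rule.* Let $n$ be admissible with $Y_{nk^*}\in\mathcal A(2\varepsilon)$, and set $M=\lceil N_{\hat k}+b_{n\hat k}\rceil$. Suppose that $n\in\mathcal N_M$. Then $M>3N$ by Step 1, and $C_{n\hat k}=M+o(M)$ by Lemmas 2 and 3. For large $N$ this is impossible, since $C_{nk}\le2N+o(N)$ by (1). Thus $n\notin\mathcal N_M$, and $b_{n\hat k}<1$.

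Suppose that $N_{\hat k}<N_{k'}$. By (4), $\hat k$ is a multiple of $k$, with $N_{\hat k}=(i+1)N$ for some $i<j$. Then
$$C_{n\hat k}-C_{nk'}\ge\big((j-i)(u-2)-4\varepsilon-o(1)\big)N>0,$$
which is again impossible. So $N_{\hat k}\ge N_{k'}$, and $C_{n\hat k}\le C_{nk'}$ gives
$$q_{n\hat k}\ge q_{nk'}+2(N_{\hat k}-N_{k'})-o(N_{\hat k})\ge q_{nk'}-o(N).$$
Consequently
$$r_n\ge\frac{q_{n\hat k}}{q_{nk}+1}\ge\frac{s+ju-4\varepsilon}{s+2\varepsilon}-o(1).$$
Letting $\varepsilon\to0$ proves the lower bound. It remains to verify the lemmas.

**PROOF OF LEMMA 1.** Let $d=1$ and $\Delta=\Pi_kf-\Pi_{k'}f$. This function is constant on intervals of length at least $M^{-2}$, so $\sup|\Delta|\le M\|\Delta\|$. A multiple of $1/k$ interior to a cell of $g$ is not a multiple of $1/k'$. At such a point $\Pi_kf$ therefore jumps by at most $2M\|\Delta\|$. Hence on each cell of $g$ it is within $M^2\|\Delta\|$ of a constant, and
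$$\|f-\Pi_gf\|\le\|f-\Pi_kf\|+M^2\|\Delta\|.$$
This implies the assertion for $d=1$.

In general $\Pi_k$ is the product of commuting projections $\Pi_k^{(j)}$, each acting on one coordinate. Thus
$$\|f-\Pi_gf\|\le\sum_j\|f-\Pi_g^{(j)}f\|,\qquad\|f-\Pi_k^{(j)}f\|\le\|f-\Pi_kf\|.$$
Apply the one-dimensional inequality on lines parallel to each axis and integrate. ∎

**PROOF OF LEMMA 2.** There are at most $M^d$ grids with $N_k\le M$. For each, $G_{nk}$ is a partial sum of independent centered variables bounded by $2\tau$. Its variance is at most $\tau M$ for $n\le M/B_k$. By the maximal form of Bernstein's inequality,
$$\Pr\Big(\max_{n\le M/B_k}|G_{nk}|>\varepsilon M\Big)\le2e^{-cM},$$
where $c$ depends on $\varepsilon$ and $\tau$. The Borel–Cantelli lemma now applies. ∎

Two published inequalities are needed next. Lemma 4 of Stone (1985) states that, for each positive integer $\nu$ and a universal constant $c_\nu$,
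$$E\Big[\Big(\sum_I(nP_n(I)-nP(I))^2-n\Big)^{2\nu}\Big]\le c_\nu n^\nu\big(1+(n\tau/N_k)^\nu\big).$$
In the present notation this gives
$$E(q_{nk}-N_k)^{2\nu}\le c_\nu(1+\tau^\nu)N_k^\nu\qquad\text{for }N_k\le n.\tag{6}$$

By Theorem 3.5 of Pinelis (1994), the partial sums of $l$ independent centered vectors of norm at most $a$ in a Hilbert space reach norm $x$ with probability at most $2\exp(-x^2/(2la^2))$. If $N_k\le M$, then $\sqrt n\,Y_{nk}$ is such a sum, with $a=2\sqrt M$. Call the integers in $[m,(1+M^{-3})m]$ the *block* starting at $m$. Taking $x=\sqrt m$ shows that, with probability at least $1-2e^{-M^2/8}$,
$$\|Y_{nk}-Y_{mk}\|\le1+M^{-3}\|Y_{mk}\|\quad\text{for all $n$ in this block}.\tag{7}$$
The integers in an interval $[y,ye^z]$ are covered by at most $1+2M^3z$ blocks starting in that interval.

**PROOF OF LEMMA 3.** Fix $k$ with $N_k\le M$. The set $\mathcal N_M\cap[N_k,\infty)$ is covered by $O(M^{d+5})$ blocks starting at points $m\ge N_k$. By (6),
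$$\Pr(|q_{mk}-N_k|>\varepsilon M)=O(M^{-\nu}).$$
Outside this event, (7) implies that $|q_{nk}-q_{mk}|=O(\sqrt M)$ throughout the block. Take $\nu=2d+7$, and sum the exceptional probabilities over the blocks, the grids and $M$. ∎

**PROOF OF LEMMA 4.** Yurinskii's coupling (Pollard, 2002, Chapter 10) states the following. Let $S$ be a sum of independent centered vectors $\xi_i$ in $\mathbb R^M$, let $\delta>0$, and set $x=M\delta^{-3}\sum E\|\xi_i\|^3$. Then $S$ can be coupled with a centered normal vector $Z'$ of the same covariance so that
$$\Pr(\|S-Z'\|>3\delta)\le cx(1+|\log x|/M),$$
with $c$ universal.

For $S=Y_{nk'}$ and $\delta=1/6$, one has $x\le cM^{5/2}n^{-1/2}$. The vector $Z'$ may be represented by (2) with $p_{k'}$ in place of $p_k$. Since
$$\|\sqrt{p_{k'}}-\sqrt{p_k}\|^2\le\|p_{k'}-p_k\|\le n^{-1/2},$$
it follows that $E\|Z'-Z\|^2\le cMn^{-1/2}$. Markov's inequality and $n\ge e^{M^2}$ finish the proof. ∎

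**PROOF OF LEMMA 5.** Write the left side of the asserted inequality as $F(Y_{nk'})$, where $F(y)$ is $t\|\Pi_ky\|^2+t'\|y-\Pi_ky\|^2$ plus a constant.

The normal vectors $\Pi_kZ$ and $Z-\Pi_kZ$ are independent. The covariance eigenvalues of the second are the cell values of $p_k$, each taken $M/N_k-1$ times. The covariance of the first is multiplication by $p_k$ on $S_k$, less a positive operator of rank one. Its eigenvalues therefore interlace the cell values of $p_k$. It follows that
$$E\exp\Big(\frac t2\|\Pi_kZ\|^2+\frac{t'}2\|Z-\Pi_kZ\|^2\Big)\le\sqrt{1+|t|\tau}\,\exp\Big(-\frac{N_k}2\int\log(1-tp_k)-\frac{M-N_k}2\int\log(1-t'p_k)\Big).$$
Only grids with $B_k\le e^{-M^2}$ are relevant. For these the last bound gives $Ee^{F(Z)/2}\le e^{o(M)}$ uniformly, so
$$\Pr\big(F(Z)>2\Lambda N_k+\varepsilon M/2\big)\le\exp\big(-\Lambda N_k-\varepsilon M/4+o(M)\big).$$

Since $\|Z\|\le2\sqrt\tau\|W\|$, the probability that $\|Z\|>M^{3/4}$ is at most $\exp(-cM^{3/2})$ for large $M$. Apply Lemma 4 at the start of a block, and then (7). Except with probability $O(\exp(-cM^{3/2}))$, this gives $\|Y_{nk'}-Z\|\le3$ and
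$$|F(Y_{nk'})-F(Z)|=O(M^{3/4})$$
throughout the block.

By the definition of $\Lambda$, at most $\exp(\Lambda N_k+o(M))$ blocks are needed. There are at most $M^{2d}$ pairs $(k,k')$. So the probability of a violation for a given $M$ is at most $\exp(-\varepsilon M/4+o(M))$, which is summable. ∎

**PROOF OF LEMMA 6.** For $t<1/\tau$ set $w_t=1/(1-tp)$ and $m(t)=\int pw_t$. Then $D(w_t)=\varphi_t(m(t))$. The function $m$ is continuous and increasing, with $m(-\infty)=0$ and $m(0)=1$. If $m(t)=x$ for some $t$, take $w=w_t$.

Otherwise $m(t)<x$ for all $t$. Given $0<t<1/\tau$, obtain $w$ by adding to $w_t$ a positive constant on the set $\{p>t\tau^2\}$, chosen so that $\int pw=x$. Then
$$D(w)\le\varphi_t(m(t))+\frac{x-m(t)}{2t\tau^2}\le\varphi_t(x)+\frac x2\Big(\frac1{t\tau^2}-t\Big).$$
Take $t$ close to $1/\tau$. ∎

## 4. Proofs of Theorems 2 and 3

Suppose that $|p(x)-p(y)|\le\omega(|x-y|)$, and set $\eta_k=\sup|p-p_k|$. Averaging over a cube of side $\delta$ inside a cell shows that
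$$\eta_k\le\omega(\delta)+(B_k/\delta^d)^{1/2}\qquad\text{for }\delta\le1/N_k.\tag{8}$$
The oscillation of $p$ on each closed cell is at most $2\eta_k$. Following the segment from $x$ to $y$ therefore gives
$$|p(x)-p(y)|\le2\eta_k\,(dN_k|x-y|+d+1).\tag{9}$$

**PROOF OF THEOREM 3.** Necessity follows from Theorem 2. For sufficiency, let $p\in\mathcal P_\omega$ and suppose that $\Lambda>0$. Then $B_k\le\exp(-e^{\lambda N_k})$ for some $\lambda>0$, along a sequence with $N_k\to\infty$. Taking $\delta=B_k^{1/(2d)}$ in (8) gives $\eta_k=O(1/N_k)$ along this sequence. By (9), $p$ is Lipschitz.

Now (8), with a linear modulus and the same $\delta$, gives $\eta_k=o(1/N_k)$. By (9), $p$ is constant, a contradiction. Thus $\Lambda=0$, and Theorem 1 applies. ∎

In proving Theorem 2, only densities depending on the first coordinate will be used. For these, replacing $k$ by $(k_1,1,\dots,1)$ leaves the bias unchanged and does not increase the loss. Both $\Lambda$ and $\kappa$ equal their one-dimensional values, and the other coordinates of the data serve only as randomization. So let $d=1$, and fix a possibly randomized rule $h_n$.

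Set $\lambda=\kappa(p_0)+\varepsilon/2$ and $T(N)=\exp(e^{\lambda N})$. Given $\gamma>0$, say that the rule *errs for $f$ at $n$* if
$$\|p_{nh_n}-f\|\ge(1+\gamma)\min_{k\le n}\|p_{nk}-f\|+n^{-1/2}.$$

**LEMMA 7.** *There are $\gamma,\eta,\varepsilon_0\in(0,1)$ with the following property. For every sufficiently large prime $N$ and every density $f\in S_N$ with $\sup|f-p_0|\le\varepsilon_0$, there is a density $f^*\in S_{2N}$ with $\sup|f^*-f|\le N^{-3}$ such that, in sampling from $f^*$, the rule errs for $f^*$ at some $n\in[2^N,T(N)]$ with probability at least $\eta$.*

This lemma is verified at the end of the section.

**PROOF OF THEOREM 2.** Decrease $\varepsilon_0$ so that $\varepsilon_0<\varepsilon$, and so that all densities uniformly within $\varepsilon_0$ of $p_0$ have oscillation at least a fixed $a>0$ and have $\kappa>\kappa(p_0)-\varepsilon/2$. The last requirement is met by fixing a nearly maximizing $t$ in the definition of $\kappa(p_0)$.

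Densities $f_i$ with Lipschitz bounds $A_i\ge1$ are constructed inductively, starting from $f_0=p_0$ and $T_0=1$. Given $f_{i-1}$, choose a large prime $N=N_i>N_{i-1}$, and write $A=A_{i-1}$, $T_i=T(N)$ and $\delta=T_i^{-4}$. Apply Lemma 7 to $\Pi_Nf_{i-1}$ to obtain $f_i^*$. Its jumps are at most $3A/N$. Replace each jump by a centered linear ramp of width $\delta$, and call the resulting density $f_i$. For large $N$,
$$\sup|f_i-f_{i-1}|\le3A/N,\qquad\|f_i-f_i^*\|\le T_i^{-2},$$
and one may take $A_i=T_i^4$. The difference $f_i-f_{i-1}$ has Lipschitz constant at most $4A/(N\delta)$. By concavity of $\omega$, its increments over a distance $x$ are at most
$$\frac{6A}N\min(1,x/\delta)\le\frac{6A}{N\omega(\delta)}\,\omega(x).$$

The quantity $N\omega(T(N)^{-4})$ is unbounded over the primes. Indeed, given a small $\delta'$, take the largest prime $N$ with $T(N)^{-4}\ge\delta'$. By Bertrand's postulate, $\log\log(1/\delta')\le2\lambda N+\log4$, and the hypothesis on $\omega$ applies. So $N_i$ can be chosen arbitrarily large and such that
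$$\frac{6A}{N\omega(\delta)}\le2^{-i},\qquad\frac{3A}N\le2^{-i}\min(\varepsilon_0,T_{i-1}^{-2}).$$
Then Lemma 7 is applicable at every stage. The $f_i$ converge uniformly to a density $p\in\mathcal P_\omega$ with
$$\sup|p-p_0|\le\varepsilon_0,\qquad\sup|p-f_i|\le T_i^{-2},\qquad\|p-f_i^*\|\le2T_i^{-2}.$$

Samples of size at most $T_i$ from $p$ and from $f_i^*$ are within $2/T_i$ in total variation. The term $n^{-1/2}$ in the definition of an error absorbs the change of target from $f_i^*$ to $p$. Hence under $p$, with probability at least $\eta-o(1)$, the loss ratio is at least $(1+\gamma)^2$ at some $n\ge2^{N_i}$. With probability at least $\eta$ this happens for infinitely many $i$. So the rule is not asymptotically optimal at $p$.

It remains to bound $\Lambda(p)$. Inequalities (8) and (9), applied to $f_i$ with $\delta=a/(12kA_i)$, give
$$\|f_i-\Pi_kf_i\|^2\ge\Big(\frac a{12k}\Big)^3\frac1{A_i}.$$
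Also $\sup|p-f_i|\le4A_i/N_{i+1}$. Provided that $N_{i+1}$ was chosen large enough, it follows that
$$B_k\ge ck^{-3}T_i^{-4}\ge ck^{-3}\exp(-4e^{\lambda k})\qquad\text{for }N_i\le k\le N_{i+1}^{1/2}.$$
Now let $N=N_{i+1}$ and $N^{1/2}<k<N$. Then $\gcd(k,N)=1$ and $B_N^{1/2}\le2N^{-3}$. Since $B_1>0$, Lemma 1 gives $B_k^{1/2}\ge cN^{-2}\ge ck^{-4}$ for large $i$. Thus $\Lambda(p)\le\lambda<\kappa(p)+\varepsilon$. ∎

**PROOF OF LEMMA 7.** By Lemma 6, applied to $p_0$, choose $u\in(2,3)$ and a bounded $w\ge1$ with $\int p_0w=u$ and $D(w)<\lambda$. Choose $\gamma$, $\eta<1/3$ and $\lambda'$ such that
$$2(1+2\gamma)^2<u,\qquad D(w)/(1-3\eta)<\lambda'<\lambda.$$
Take $\varepsilon_0$ so small that the densities $f$ in question satisfy $\int fw\ge2(1+2\gamma)^2$ and have $\inf f$ and $\|f-1\|$ bounded away from zero. Set $n_i=2^{iN}$ for $1\le i\le e^{\lambda N}/N$. The estimates below are uniform in $f$ and $i$ as $N\to\infty$.

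*The random perturbation.* Fix $i$ and write $n=n_i$. For a cell $I$ of the grid $N$, let $f_I$ and $w_I$ be the averages of $f$ and $w$ on $I$, and set $\pi_I=f_I/N$. Let the $\theta_I$ be independent centered normal variables with variances $\sigma_I^2=w_I-1$, and let $\bar\theta_I$ be $\theta_I$ clipped to $[-N,N]$. Define $f_\theta$ to be
$$f_I\big(1\pm\bar\theta_I/\sqrt{n\pi_I}\big)$$
on the left and right halves of $I$, respectively. For large $N$ this is a density in $S_{2N}$, uniformly within $N^{-3}$ of $f$. Let $Q_i$ denote sampling from $f_\theta$ with $\theta$ random, and let $Q_0$ denote sampling from $f$.

*The divergence.* For the first $n$ observations, $\operatorname{KL}(Q_i,Q_0)$ equals the mean of the divergence given $\theta$, less the mutual information between $\theta$ and the data. The divergence given $\theta$ is $(\frac12+o(1))\sum\bar\theta_I^2$. Its mean is at most $\frac12\sum(w_I-1)+o(N)$.

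Let $V_I$ be the left count minus the right count in $I$, divided by $\sqrt{n\pi_I}$. Given $\theta$, it has mean $\bar\theta_I$ and variance at most 1. Hence
$$E\big(\theta_I-\sigma_I^2V_I/w_I\big)^2\le\sigma_I^2\big(1/w_I+o(1)\big).$$
A normal law maximizes entropy for a given variance. So the information between $\theta_I$ and the data is at least $\frac12\log w_I-o(1)$. Since the $\theta_I$ are independent, the information about $\theta$ is at least the sum of these bounds. Consequently
$$\operatorname{KL}(Q_i,Q_0)\le ND(\Pi_Nw)+o(N)\le ND(w)+o(N).\tag{10}$$
For the first $n_{i-1}$ observations the divergence is at most $2^{-N}N^3$. On these observations, therefore, $Q_i$ and $Q_0$ are within $o(1)$ in total variation.

*Every choice is an error for one of two targets.* Define $Y_{nk}$ and $q_{nk}$ relative to $f_\theta$. By (6) with $\nu=2$ and a union bound,
$$\max_{N\le k\le n}|q_{nk}/k-1|\to0$$
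in $Q_i$-probability. The remainder terms that follow are also understood in probability. By Chebyshev's inequality,
$$n\|f_\theta-f\|^2=\sum_If_I\bar\theta_I^2=N\int f(w-1)+o(N).$$
Since $\Pi_Nf_\theta=f$, it follows that
$$n\|p_{nN}-f_\theta\|^2=N\int fw+o(N),\qquad n\|p_{n,2N}-f_\theta\|^2=2N+o(N).$$
So with probability tending to one, the choice $h_n=N$ is an error for $f_\theta$.

For the target $f$, one has $n\|p_{nN}-f\|^2=N+o(N)$. If $k<2N$ and $k\ne N$, then $k$ is prime to $N$, and Lemma 1 gives
$$n\|p_{nk}-f\|^2\ge n\|\Pi_kf-f\|^2\ge c2^NN^{-4}\ge2N.$$
If $2N\le k\le n$, let $e_k\in S_k$ be a unit vector, depending only on $\theta$, of which $\Pi_k(f_\theta-f)$ is a multiple. Then
$$n\|p_{nk}-f\|^2\ge\|Y_{nk}+\sqrt n\,\Pi_k(f_\theta-f)\|^2\ge q_{nk}-\langle Y_{nk},e_k\rangle^2.$$
Given $\theta$, the last inner product is $n^{-1/2}$ times the sum of the centered variables $e_k(X_l)$. These have bounded variance, and $e_k^2\le k\le n$, so the inner product has bounded fourth moment. Markov's inequality and a union bound give
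$$\max_{2N\le k\le n}\langle Y_{nk},e_k\rangle^2/k\to0.$$
Hence $n\|p_{nk}-f\|^2\ge(2-o(1))N$ simultaneously for all $k\ne N$. Since $(1+2\gamma)^2<2$, with probability tending to one every choice $h_n\ne N$ is an error for $f$.

*Conclusion.* Let $F_i$ be the event that the rule errs for $f$ at $n_i$. Suppose that neither $f$ nor any $f_\theta$, for any $i$, can serve as $f^*$. Then $Q_0(\bigcup F_i)<\eta$, and by the preceding step $Q_i(F_i)\ge1-\eta-o(1)$.

Set $F_i'=F_i\setminus\bigcup_{l<i}F_l$. The union removed here depends only on the first $n_{i-1}$ observations and the randomization. Hence $Q_i(F_i')\ge1-3\eta$ for large $N$. By (5) and (10), $Q_0(F_i')\ge e^{-\lambda'N}$. But the events $F_i'$ are disjoint, and there are $\lfloor e^{\lambda N}/N\rfloor$ of them. For large $N$ this is a contradiction. ∎
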